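# SOME LOWER BOUNDS FOR THE TRUNCATION METHOD IN THE NONLINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvability of a complementarity problem is often proved by truncating the orthant with nested compact convex sets and bounding the solutions of the truncated problems. López did this with simplices for $c$-homogeneous functions. We study how far the method goes with arbitrary nested compact convex sets whose union is the orthant. In dimension $n\ge2$ no shape can be dispensed with: for each shape, some piecewise linear function is handled by it and, up to dilation, only by nearby shapes. For linear problems with $n\le2$, simplices are as good as any convex sets. For $n=3$ we give matrices with entries of size $O(N)$ for which the method works, but needs $\Theta(N)$ facets if polytopes are used, and aspect ratio $2^{\Theta(N)}$ in any case. No semialgebraic family of sets handles all of them. For matrices with bounded integer entries, the aspect ratio needed can be doubly exponential in $n$. Finally, for each $n\ge3$ the method fails on an open set of $\mathrm R_0$-matrices of degree one.

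## Introduction

Given a continuous function $F:\mathbb R^n_+\to\mathbb R^n$, the *nonlinear complementarity problem* is

$$\text{find }\bar x\ge0\text{ such that }F(\bar x)\ge0\text{ and }\langle F(\bar x),\bar x\rangle=0.\tag{NCP}$$

A classical way of solving it starts from an *exhaustion*, that is, an increasing sequence $\{D_k\}$ of compact convex sets with union $\mathbb R^n_+$. Each problem

$$\text{find }x^k\in D_k\text{ such that }\langle F(x^k),x-x^k\rangle\ge0\quad\forall x\in D_k\tag{VIP$_k$}$$

has a solution. If these solutions stay bounded, then they solve (NCP) for large $k$. We call this argument the *truncation method*.

With the simplices $D_k=\{x\ge0:\langle d,x\rangle\le\sigma_k\}$, the method goes back to Eaves [4] and leads to Karamardian's regular functions [11]. Flores-Bazán and López [6] developed it for linear problems. López [14] used it to prove that $d$-regular $c$-homogeneous functions have a nonempty compact solution set for every constant term (Cor. 3.4 of [14]), and to obtain stability results. Euclidean balls lead to the exceptional sequences and families of Smith [17] and of Isac, Bulavski and Kalashnikov [10]. Kojima [12] unified several existence conditions of this type.

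Regularity is known not to be necessary for solvability; see [15] for recent $3\times3$ examples. Degree theory needs only an $\mathrm R_0$-function of nonzero degree [3,7,8]. One may hope to close this gap by choosing the sets $D_k$ better, since the scheme of [14] makes sense for any convex sets. As far as we know, no lower bounds for such a choice have been given. The nearest results we know of concern a different problem, the complexity of Lyapunov functions for switched systems [1].

Our main example is

$$M_N=\begin{pmatrix}-1&-N&4N\\ N&-1&2\\ 2N&-1&1\end{pmatrix},\qquad N\ge10.\tag{0.1}$$

For $F(x)=M_Nx+q$, the truncation method succeeds for every $q$ with polytopes cut from the orthant by at most $20N+2$ inequalities. It fails for every $q$ if each $D_k$ uses at most $N/60-2$ inequalities. It also fails for every $q$ if the $D_k$ are arbitrary convex sets of aspect ratio less than $2^{N/10-4}$. In both statements the shape of $D_k$ may depend on $k$ and on $q$.

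Section 1 contains the definitions. In Section 2 we reduce the success of the method to a condition on a single convex set. In Section 3 we show that every shape is needed for $c$-homogeneous functions. Section 4 contains the lower bounds for matrices. In Section 5 we compare the method with degree theory.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\mathbb B$ for the closed unit ball, $e^i$ for the coordinate vectors, and $z^\pm=\max(\pm z,0)$. A vector $d>0$ is fixed, $\|x\|_d=\langle d,x\rangle$ for $x\ge0$, and $\Delta=\{x\ge0:\|x\|_d=1\}$. The solution set of the variational inequality for $F$ on a convex set $K$ is $\mathrm{SOL}(K,F)$, and $\mathrm{SOL}(F)=\mathrm{SOL}(\mathbb R^n_+,F)$. All functions $F$ are continuous.

## 1. Preliminary facts

Let $c:(0,\infty)\to(0,\infty)$ satisfy $c(\lambda)\to\infty$ as $\lambda\to\infty$. Following [14], we say that $F$ is:

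- *$c$-homogeneous* if $F(\lambda x)-F(0)=c(\lambda)[F(x)-F(0)]$ for $x\in\Delta$ and $\lambda>0$;
- in $\mathrm R_0$ if $\mathrm{SOL}(F-F(0))=\{0\}$;
- in $\mathrm R(a)$, for $a>0$, if $\mathrm{SOL}(F-F(0)+\tau a)=\{0\}$ for all $\tau\ge0$;
- in $\mathrm Q_b$ if $\mathrm{SOL}(F+q)$ is nonempty and compact for all $q$.

The *trace* $G_F$ of a $c$-homogeneous function is the restriction of $F-F(0)$ to $\Delta$.

We shall use the following facts repeatedly. Part (a) is the Hartman–Stampacchia theorem [9], and the other two are immediate.

**Proposition 1.1.** *Let $K$ be convex.*

(a) *If $K$ is nonempty and compact, then $\mathrm{SOL}(K,F)\neq\emptyset$.*

(b) *If $C$ is convex and $x\in\mathrm{SOL}(K\cap C,F)\cap\operatorname{int}C$, then $x\in\mathrm{SOL}(K,F)$.*

(c) *If $0\in K$ and $x\in\mathrm{SOL}(K,F)$, then $\langle F(x),x\rangle\le0$.*

**Definition 1.2.** A *domain* is a compact convex set $D\subseteq\mathbb R^n_+$ with $r\mathbb B\cap\mathbb R^n_+\subseteq D\subseteq R\,\mathbb B$ for some $r,R>0$. Its *aspect ratio* $\kappa(D)$ is the least possible value of $R/r$. The *cuts* of a polyhedral domain are its facets other than the $n$ lying in coordinate hyperplanes.

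A $c$-homogeneous function $F$ is *$D$-regular* if $\mathrm{SOL}(D,F-F(0))=\{0\}$. We write $F\in\mathrm R[\infty]$ if this holds for some domain, and $F\in\mathrm R[p]$ if it holds for a polyhedral domain with at most $p$ cuts.

The direction of $F(x)-F(0)$ is constant along rays. Hence $D$-regularity depends only on $G_F$, and it is unchanged when $D$ is dilated. Every bounded subset of $\mathbb R^n_+$ lies in a simplex, and therefore in some member of any exhaustion. In particular, $D_k$ is a domain for large $k$.

**Example 1.3.** A domain with one cut is a simplex $D=\{x\ge0:\langle a,x\rangle\le1\}$ with $a>0$. Introducing a multiplier $\tau$ for the cut shows that $D$-regularity is the condition $F\in\mathrm R(a)$. Thus $\mathrm R[1]$ is the class of regular functions in Remark 4.3 of [14].

The gauge $V(x)=\min\{\lambda\ge0:x\in\lambda D\}$ of a domain is convex and continuous on $\mathbb R^n_+$. It is differentiable almost everywhere, and subgradients converge to the gradient as one approaches a point of differentiability (Ths. 10.2, 24.5 and 25.5 of [16]). A subgradient $g$ at $x>0$ satisfies $\langle g,x\rangle=V(x)$ and $\langle g,y\rangle\le V(y)$ for $y\ge0$.

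For a $c$-homogeneous $F\in\mathrm R_0$, let $\deg F$ be the local Brouwer degree at $0$ of the normal map $\Phi(z)=F(z^+)-F(0)-z^-$. For matrices we recall the following (see [3,5,7]):

- the class $\mathrm R_0$ is open, and the degree is locally constant on it;
- nonzero degree implies $\mathrm Q_b$;
- if every $x\in\mathrm{SOL}(M+q)$ is strictly complementary and has $\det M_{\alpha\alpha}\ne0$, where $\alpha$ is its support, then $\deg M$ is the sum of the signs of these minors. The empty minor equals $1$.

**Proposition 1.4.** *If $F\in\mathrm R[\infty]$, then $F\in\mathrm R_0$ and $\deg F=1$.*

*Proof.* Let $F$ be $D$-regular and put $H=F-F(0)$. The cone $\mathrm{SOL}(H)$ meets $D$ only at $0$, so $F\in\mathrm R_0$. Let $\Pi$ be the projection onto $D$. The map $z\mapsto H(\Pi z)+z-\Pi z$ is a bounded perturbation of the identity, so it has degree one on large balls. Its only zero is $0$, and it equals $\Phi$ near $0$. $\square$

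## 2. Asymptotic analysis

The arguments of this section adapt the Basic Lemma of [14] to general domains.

**Lemma 2.1.** *Let $F$ be $c$-homogeneous. Let domains $D^j$, all containing one set $r\mathbb B\cap\mathbb R^n_+$ with $r>0$, converge to $D$ in the Hausdorff metric. Suppose that $0\ne u^j\in D^j$ and $h^j\in\mathbb R^n$ satisfy*

$$\langle h^j,y-u^j\rangle\ge0\quad\forall y\in D^j,\qquad h^j-G_F(u^j/\|u^j\|_d)\to0 .$$

*Then $F$ is not $D$-regular.*

*Proof.* Let $\lambda_j\in(0,1]$ be the value at $u^j$ of the gauge of $D^j$. Restricting the inequality to $\lambda_jD^j$ shows that it also holds with $u^j/\lambda_j$ in place of $u^j$. These points lie in $D^j$ and have norm at least $r$. Any of their cluster points is a nonzero element of $\mathrm{SOL}(D,F-F(0))$. $\square$

In particular, $D$-regularity persists under small uniform changes of the trace. It also persists under small Hausdorff changes of $D$ that keep a fixed inner radius.

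**Theorem 2.2.** *For a $c$-homogeneous function $F$ the following are equivalent:*

(a) *there is an exhaustion such that $\bigcup_k\mathrm{SOL}(D_k,F+q)$ is bounded for each $q$;*

(b) *$F\in\mathrm R[\infty]$;*

(c) *$F\in\mathrm R[p]$ for some $p$.*

*These conditions imply $F\in\mathrm Q_b$. In* (a), *$F$ is $D_k$-regular for all large $k$.*

*Proof.* (a)⇒(b): Every point of $\mathrm{SOL}(F+q)$ belongs to the bounded union. Together with Proposition 1.1(b), this gives $\mathrm{SOL}(D_k,F+q)=\mathrm{SOL}(F+q)$ for large $k$. Hence $F\in\mathrm Q_b$. For $q=-F(0)$ this set is a bounded cone, so it equals $\{0\}$.

(b)⇒(a): Let $F$ be $D$-regular and put $D_k=kD$. Suppose that $x^k\in\mathrm{SOL}(D_k,F+q)$ tends to infinity along a subsequence. Lemma 2.1, with $u^k=x^k/k$ and $h^k=(F(x^k)+q)/c(\|x^k\|_d)$, gives a contradiction.

(b)⇔(c): Approximate $D$ from inside by polytopes containing a fixed small simplex at the origin, and use Lemma 2.1. The converse is trivial. $\square$

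Thus the reach of the method is the union of the classes $\mathrm R[1]\subseteq\mathrm R[2]\subseteq\cdots$, and Corollary 3.4(b) of [14] concerns the first of them.

## 3. Main rigidity result

In this section $n\ge2$, and $D_0$ is a domain with gauge $V_0$. We first show that the values of $F$ near one ray can prescribe a normal vector for every smooth domain for which $F$ is regular.

**Lemma 3.1.** *Let $V_0$ be differentiable at $x\in\Delta$, where $x>0$. Put $a=\nabla V_0(x)/V_0(x)$ and let $\eta>0$. For all small $r>0$ there are $\delta>0$ and a continuous map $G$ on $U=\{y\in\Delta:\|y-x\|\le5r\}$, equal to $d$ where $\|y-x\|=5r$, with the following properties.*

(a) *For no $y\in U$ is $-G(y)$ a nonnegative multiple of a subgradient of $V_0$ at $y$.*

(b) *Let $F$ be $c$-homogeneous with $\|G_F-G\|\le\delta$ on $U$. If $F$ is $D$-regular and the gauge $V$ of $D$ is $C^1$ on the open orthant, then some $x'\in U$ satisfies $\|\nabla V(x')/V(x')-a\|\le\eta$.*

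*Proof.* Let $P$ be the orthogonal projection onto $T=d^\perp$. For $y\in\Delta$ it maps $y^\perp$ bijectively onto $T$. The inverse is $e\mapsto e-\langle e,y\rangle d$, and its norm is bounded by a constant $C$ independent of $y$.

For small $r$, the set $U$ lies in the open orthant and $\langle a,y\rangle$ is close to $1$ on $U$. Given $y\in U$, write a vector $h$ as $\varphi a+b$ with $b\perp y$. We call $(\varphi,Pb)\in\mathbb R\times T$ the *coordinates* of $h$ at $y$. If $g$ is a subgradient at $y$ of a gauge $V$, put

$$u=P\big(\langle a,y\rangle\,g/V(y)-a\big).$$

A vector with coordinates $(\varphi,e)$ is a nonnegative multiple of $g$ if and only if

$$\varphi\ge0\quad\text{and}\quad e=\varphi u.\tag{3.1}$$

Fix $\mu\in(0,1/2)$ with $4C\mu<\eta$. Let $(\varphi(t),\chi(t))$ be the piecewise linear path with values

$$(-1,0),\quad(0,1),\quad(1,\mu),\quad(0,1),\quad(-1,0)$$

at $t=0,1,2,3,4$. Write $y=x+z$ and $t=\|z\|/r$. For $0<t\le4$, let $-G(y)$ have coordinates $(\varphi(t),\chi(t)z/\|z\|)$, and put $G(x)=a$. For $4\le t\le5$, put $G(y)=(5-t)a+(t-4)d$. The map $G$ is continuous.

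(a): For $V=V_0$ and small $r$, every subgradient at a point of $U$ gives $\|u\|<\mu$. The first coordinate of $-G$ is nonnegative only for $1\le t\le3$. There $\varphi\le1$ and $\chi\ge\mu$, so (3.1) fails.

(b): Let $(\tilde\varphi,\tilde e)$ be the coordinates of $-G_F$. Choose $\delta$ so small that:

- $\tilde e\ne0$ for $1/2\le t\le2$;
- $\tilde\varphi<0$ and $\langle\tilde e,z\rangle>0$ for $t=1/2$;
- $\tilde\varphi>0$ and $\|\tilde e\|\le2\mu\tilde\varphi$ for $t=2$.

This choice does not involve $D$. Define $u$ using $g=\nabla V(y)$, and consider the continuous field $\Psi=\tilde e-\max(\tilde\varphi,0)u$.

At a zero of $\Psi$ with $1/2\le t\le2$, condition (3.1) would hold. Then $y/V(y)$ would belong to $\mathrm{SOL}(D,F-F(0))$, so there is no such zero. On the sphere $t=1/2$ the field points outward. Consequently $\tilde e/\tilde\varphi-u$ has degree one on the sphere $t=2$.

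Extend $\tilde e/\tilde\varphi$ from that sphere to the ball $t\le2$, continuously and with norm at most $2\mu$. Since the degree is nonzero, the extension equals $u$ at some point $x'$. Hence

$$\big\|\langle a,x'\rangle\nabla V(x')/V(x')-a\big\|\le2C\mu<\eta/2 .$$

As $\langle a,x'\rangle\to1$ uniformly when $r\to0$, this proves (b). $\square$

**Theorem 3.2.** *Let $n\ge2$, let $D_0$ be a domain and let $\varepsilon>0$. There is a nonempty open set $\mathcal G\subseteq \mathrm C(\Delta;\mathbb R^n)$ such that every $c$-homogeneous $F$ with $G_F\in\mathcal G$ has the following properties:*

(a) *$F$ is $D_0$-regular;*

(b) *whenever $F$ is $D$-regular, some dilate of $D$ is within Hausdorff distance $\varepsilon$ of $D_0$.*

*Some of these functions are piecewise linear and homogeneous of degree one.*

*Proof.* Let $X$ be the dense set of positive points of $\Delta$ at which $V_0$ is differentiable. Put $g(x)=\nabla V_0(x)$ and

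$$\beta(x,y)=\langle g(x),y\rangle/V_0(y)\le1\qquad(x\in X,\ y\in\Delta).$$

Fix a small $\theta>0$.

*Step 1: a finite set that approximately determines $D_0$.* If $y\in\Delta$, $0<s<1$ and $x\in X\cap((1-s)y+s\Delta)$, then

$$V_0(x)\le(1-s)\langle g(x),y\rangle+s\max_\Delta V_0 .$$

Letting $s\to0$ gives $\sup_{x\in X}\beta(x,y)=1$. Moreover, $D_0$ is the closed convex hull of $0$ and the points $x/V_0(x)$, $x\in X$. By compactness there is a finite set $X_0\subseteq X$ such that

$$\max_{x\in X_0}\beta(x,y)>1-\theta\ \ \forall y\in\Delta,\qquad D_0\subseteq\operatorname{conv}\{0,\ x/V_0(x):x\in X_0\}+\theta\mathbb B.\tag{3.2}$$

*Step 2: chains.* Given $x,y\in X_0$, choose $x=x^0,\dots,x^J=y$ in $X$, with $x^l$ within $J^{-2}$ of $x+\frac lJ(y-x)$. Convexity gives

$$0\le V_0(x^{l+1})-\langle g(x^l),x^{l+1}\rangle\le\langle g(x^{l+1})-g(x^l),x^{l+1}-x^l\rangle .$$

Since $g$ is bounded near the segment $[x,y]$, the right-hand sides add up to $\frac1J\langle g(y)-g(x),y-x\rangle+O(1/J)$. For large $J$ it follows that

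$$\prod_l\beta(x^l,x^{l+1})>1-\theta,\tag{3.3}$$

with all factors positive. Fix such a chain for each ordered pair in $X_0$. Let $X_1\supseteq X_0$ be the finite set of all points used.

*Step 3: the function.* Let $\eta>0$ be small, depending on the data fixed so far. Apply Lemma 3.1 at each point of $X_1$, using disjoint balls of radius at most $\eta$. Put $G=d$ outside the balls.

A function with trace $G$ is $D_0$-regular. Indeed, Proposition 1.1(c) excludes nonzero solutions on rays missing the balls, and Lemma 3.1(a) excludes the others. Let $\mathcal G$ be a neighborhood of $G$ on which $D_0$-regularity persists and Lemma 3.1(b) applies on every ball. This proves (a). Interpolating $G$ on a fine triangulation of $\Delta$ and extending homogeneously gives the last assertion.

*Step 4: proof of* (b). Suppose first that the gauge $V$ of $D$ is $C^1$ on the open orthant. For $x\in X_1$, let $x'$ be the point given by Lemma 3.1(b), and put $\rho_x=V(x')/V_0(x)$. For $y\in\Delta$,

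$$V(y)\ge\langle\nabla V(x'),y\rangle\ge\rho_x\big(\langle g(x),y\rangle-C_1\eta\big),\tag{3.4}$$

where $C_1$ is independent of $D$ and $\eta$.

Apply (3.4) with $x=x^l$ and $y=(x^{l+1})'$ along each chain. By (3.3), for small $\eta$ we obtain $\rho_y\ge(1-\theta)\rho_x$ for all $x,y\in X_0$. Dilate $D$ so that $\max_{x\in X_0}\rho_x=1$. Then (3.2) and (3.4) give $V\ge(1-\theta)^2V_0$ for small $\eta$, that is,

$$D\subseteq(1-\theta)^{-2}D_0 .$$

Also $x'/V_0(x)\in D$ for $x\in X_0$, because $\rho_x\le1$. By (3.2), $D_0\subseteq D+2\theta\mathbb B$ for small $\eta$. Taking $\theta$ small at the outset makes the Hausdorff distance at most $\varepsilon/2$.

For a general $D$, put $D^j=(D+j^{-1}\mathbb B)\cap\mathbb R^n_+$. These domains have $C^1$ gauges on the open orthant, and $F$ is $D^j$-regular for large $j$ by Lemma 2.1. The preceding case applies to them. The dilation factors are bounded since $D\subseteq D^j$, and (b) follows. $\square$

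**Corollary 3.3.** *Let $n\ge2$, and consider piecewise linear functions homogeneous of degree one.*

(a) *Suppose that every such function in $\mathrm R[\infty]$ is $D$-regular for some $D$ in a family $\mathcal D$. Then the dilates of members of $\mathcal D$ are Hausdorff dense among all domains.*

(b) *For every $p\ge1$, some such function belongs to $\mathrm R[p+1]\setminus\mathrm R[p]$.*

*Proof.* Part (a) is immediate. For (b), take $D_0$ with exactly $p+1$ cuts. A polytope with nonempty interior is not a Hausdorff limit of polytopes with fewer facets. $\square$

## 4. Main lower bounds for the linear case

The functions of Theorem 3.2 become more complicated as $\varepsilon$ decreases. We now show that the hierarchy is already infinite for $3\times3$ matrices. Throughout this section $N\ge10$ is real and $M_N$ is given by (0.1).

**Proposition 4.1.** *The matrix $M_N$ is regular for a polyhedral domain $E_N$ with at most $20N+2$ cuts and $\kappa(E_N)\le2^{40N+4}$. In particular $M_N\in\mathrm Q_b$.*

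*Proof.* Put $J=\lceil20N\rceil$, $b(u)=(1-u,u)$ and $v^j=4^jb(j/J)$ for $0\le j\le J$. Since $j\mapsto4^{-j}$ is convex, the union $\Omega$ of the triangles $\operatorname{conv}\{0,v^j,v^{j+1}\}$ is a convex polygon. Let

$$E_N=\Omega\times[0,4^J].$$

It has $J+1$ cuts. It contains the unit simplex, so $\kappa(E_N)\le\sqrt6\cdot4^J\le 2^{40N+4}$.

Let $x\in\mathrm{SOL}(E_N,M_N)$. Varying the third coordinate gives $x_3=(x_2-2Nx_1)^+$. Therefore $y=(x_1,x_2)$ belongs to $\mathrm{SOL}(\Omega,H)$, where

$$H(y)=(-y_1-Ny_2,\ Ny_1-y_2)+(y_2-2Ny_1)^+\,(4N,2).$$

We must prove that $y=0$. Suppose instead that $y$ is a positive multiple of $b(u)$. Put $s=(u-2N(1-u))^+$ and

$$f=\langle H(b(u)),b(u)\rangle=-\|b(u)\|^2+s(4u-2s),$$

$$g=\langle H(b(u)),(-1,1)\rangle=N+1-2u-(4N-2)s .$$

Proposition 1.1(c) gives $f\le0$. This excludes $u=1$, where $f=1$.

Thus $y=\alpha v^j+\beta v^{j+1}$ for some $j<J$, with $\alpha>0$, $\beta\ge0$ and $\alpha+\beta\le1$. The vector $v^{j+1}-y=(1-\beta)v^{j+1}-\alpha v^j$ is a positive multiple of $b(u')$, where

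$$u'=\frac{j+1}J+\frac1J\cdot\frac{\alpha}{4(1-\beta)-\alpha}\le\frac{j+1}J+\frac1{3J}.$$

Hence $h=u'-u$ lies in $(0,\frac4{3J}]$. Testing the variational inequality at $v^{j+1}$ gives $f+hg\ge0$. It follows that $g\ge0$ and

$$f\ge-hg\ge-\frac{4(N+1)}{3J}\ge-\frac{11}{150}.\tag{4.1}$$

If $s=0$, then $f\le-1/2$, contrary to (4.1). If $s>0$, then $u>20/21$, and $g\ge0$ forces $s\le1/4$. In that case

$$f\le-u^2+u-\frac18\le\frac1{21}-\frac18<-\frac{11}{150},$$

again contrary to (4.1). $\square$

The polygon $\Omega$ spirals outward at an exponential rate. The next lemma shows that this cannot be avoided, whatever use is made of the remaining coordinates. Its first step finds nonzero solutions by removing a neighborhood of the origin, in the spirit of Krasnosel'skii's theorems on cones [13].

**Lemma 4.2.** *Let $m\ge0$, $A=M_N\oplus I_m$, $L=\lfloor N/10\rfloor$ and $\rho>0$. Let $K\subseteq\mathbb R^3_+\times\mathbb R^m$ be a compact convex set containing $0$ and $8\rho e^1$. Let $F$ be continuous on $K$, with*

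$$\|F(w)-Aw\|\le\|w\|/100\quad\text{whenever }\|w\|\ge\rho .$$

*Suppose that every point of $\mathrm{SOL}(K,F)$ has norm less than $\rho$. Then:*

(a) *$K$ contains a point whose first coordinate exceeds $2^L\rho$;*

(b) *if $K$ is a polytope, it has at least $L+1$ nonempty faces.*

*Proof.* Write $w=(t,y,s,z)$ with $z\in\mathbb R^m$. Then

$$\langle Aw,w\rangle=-t^2-y^2+6Nts+ys+s^2+\|z\|^2.\tag{4.2}$$

For $\tau\in[0,1]$, put $K_\tau=\{w\in K:y\le\tau t\}$. Also put $\ell(w)=t+s/(8N)$, so that $\ell(w)\le2\|w\|$.

*Step 1: there is $w\in\mathrm{SOL}(K_\tau,F)$ with $\ell(w)>2\rho$ and $y=\tau t$.*

Let $w$ solve the variational inequality on $K_\tau\cap\{\ell\ge2\rho\}$. Then $\|w\|\ge\rho$. Suppose that $\ell:=\ell(w)=2\rho$. Testing at $2\rho e^1$ and at $8\rho e^1$ gives

$$\langle F(w),w\rangle\le\ell F_1(w),\qquad\langle F(w),w\rangle\le4\ell F_1(w).\tag{4.3}$$

Since $0\le y\le t$, we have

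$$\ell\,(Aw)_1=\Big(t+\frac s{8N}\Big)(-t-Ny+4Ns)\le-t^2-y^2+4Nts+\frac{s^2}2 .$$

By (4.2) and the first inequality in (4.3),

$$2Nts+\tfrac12s^2+\|z\|^2\le0.03\|w\|^2 .$$

Thus $\|w\|^2\le2t^2+0.06\|w\|^2$. This gives $\|w\|\le1.5t$, and then $4Ns\le0.135t$. Consequently $F_1(w)\le-0.85t$, and the second inequality in (4.3) yields $\langle F(w),w\rangle\le-3.4t^2$. But (4.2) gives $\langle F(w),w\rangle\ge-2.03t^2$, a contradiction since $t>0$.

So $\ell(w)>2\rho$, and $w\in\mathrm{SOL}(K_\tau,F)$ by Proposition 1.1(b). If $y<\tau t$, the same proposition would give $w\in\mathrm{SOL}(K,F)$, which is excluded. Hence $y=\tau t$.

*Step 2: estimates for these points.*

Since $0\in K_\tau$, we have $\langle F(w),w\rangle\le0$. By (4.2),

$$6Nts+s^2+\|z\|^2\le2t^2+0.01\|w\|^2 .$$

Adding $t^2+y^2\le2t^2$ gives $\|w\|^2\le4.05t^2$. It follows that

$$Ns\le0.35t,\qquad\|z\|^2\le2.05t^2,\qquad-2.05t^2\le\langle F(w),w\rangle\le0.\tag{4.4}$$

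In particular $2\rho<\ell(w)\le2t$, so $t>\rho$.

Let $w'=(t',\tau't',s',z')$ be such a point for another parameter $\tau'$. Direct computation gives

$$\langle Aw,w'\rangle=N(\tau'-\tau)tt'-(1+\tau\tau')tt'+\Big[t's(4N+2\tau')+s'\big((2N-\tau)t+s\big)\Big]+\langle z,z'\rangle .$$

By (4.4), the bracket lies in $[0,2.2\,tt']$ and $|\langle z,z'\rangle|\le2.05\,tt'$. Replacing $Aw$ by $F(w)$ changes the left side by at most $0.05\,tt'$. Therefore

$$\big|\langle F(w),w'\rangle-N(\tau'-\tau)tt'\big|\le5\,tt'.\tag{4.5}$$

*Step 3: conclusion.*

For $0\le j\le L$, let $w^j$ be the point obtained for $\tau_j=10j/N$, and let $t_j$ be its first coordinate. Let $i<j$.

Since $w^i\in K_{\tau_j}$, (4.4) and (4.5) give

$$-2.05\,t_j^2\le\langle F(w^j),w^j\rangle\le\langle F(w^j),w^i\rangle\le-5\,t_it_j .$$

Thus $t_j\ge2t_i$. Hence $t_L\ge2^Lt_0>2^L\rho$, which proves (a).

Suppose now that $w^i$ and $w^j$ lie in the relative interior of the same face of $K$. For small $\varepsilon>0$, the point $w^i-\varepsilon(w^j-w^i)$ belongs to $K$. It belongs to $K_{\tau_i}$ because $\tau_j>\tau_i$. Testing at this point gives

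$$\langle F(w^i),w^j\rangle\le\langle F(w^i),w^i\rangle\le0 .$$

However, (4.5) gives $\langle F(w^i),w^j\rangle\ge5t_it_j>0$. So $w^0,\dots,w^L$ lie in the relative interiors of distinct faces, which proves (b). $\square$

As in [14], the function may be approximated while the orthant is being truncated. The next theorem applies in particular to $F^k(x)=Ax+q$, for any $q$.

**Theorem 4.3.** *Let $n\ge3$, $N\ge10$ and $A=M_N\oplus I_{n-3}$. Let $\{D_k\}$ be an exhaustion. Let the functions $F^k$ satisfy $\|F^k(x)-Ax\|\le\|x\|/100$ outside a bounded set independent of $k$. If $\bigcup_k\mathrm{SOL}(D_k,F^k)$ is bounded, then for all large $k$:*

(a) *$\kappa(D_k)\ge2^{N/10-4}$;*

(b) *if $D_k$ is a polytope with $p$ cuts, then $(p+n+1)^n>N/10$. For $n=3$, moreover, $p>N/60-2$.*

*The same bounds hold for every domain $D$ such that some matrix $M$ with $\|M-A\|\le1/100$ is $D$-regular.*

*Proof.* Let $r_k$ be the largest number with $r_k\mathbb B\cap\mathbb R^n_+\subseteq D_k$. Since $r_k\to\infty$, Lemma 4.2 applies for large $k$ with $\rho=r_k/8$. Its first part gives $\kappa(D_k)>2^{L-3}$, which proves (a).

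By its second part, a polytope $D_k$ has more than $N/10$ nonempty faces. Each face is an intersection of at most $n$ of the $p+n$ facets, so there are at most $(p+n+1)^n$ of them. For $n=3$, Euler's formula allows at most $2p+2$ vertices and $3p+3$ edges, hence at most $6p+9$ nonempty faces. This proves (b).

For the last assertion, take $D_k=kD$ and $F^k=M$. $\square$

By Proposition 4.1 and Theorem 4.3, the least number of cuts for $M_N$ is $\Theta(N)$. The infimum of the possible aspect ratios is $2^{\Theta(N)}$.

A family $\{D_a\}$ of domains, indexed by a subset of a Euclidean space, is *semialgebraic* if $\{(a,x):x\in D_a\}$ is a semialgebraic set. An example is the family of all domains defined by a fixed number of polynomial inequalities of bounded degree, with arbitrary real coefficients.

**Corollary 4.4.** *Let $n\ge3$.*

(a) *For every $p$, the set of $n\times n$ matrices in $\mathrm R[\infty]\setminus\mathrm R[p]$ has nonempty interior.*

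(b) *For every semialgebraic family of domains and all sufficiently large $N$, the matrix $M_N\oplus I_{n-3}\in\mathrm R[\infty]$ is regular for no member of the family.*

*Proof.* (a): The matrix $M_N\oplus I_{n-3}$ is regular for $E_N\times[0,1]^{n-3}$, and so are all nearby matrices. For large $N$, Theorem 4.3 excludes them from $\mathrm R[p]$.

(b): Let $S$ be the set of $N\ge10$ for which the matrix is regular for some member. For $N\in S$, let $\psi(N)$ be the infimum of the aspect ratios of those members. By the Tarski–Seidenberg theorem, $S$ and $\psi$ are semialgebraic. If $S$ were unbounded, it would contain a half-line. A semialgebraic function on a half-line is eventually bounded by a polynomial (Sect. 2.6 of [2]). This contradicts $\psi(N)\ge2^{N/10-4}$. $\square$

Large entries can be exchanged for additional variables, by the familiar device of a halving chain.

**Theorem 4.5.** *For every $n\ge7$ there is an $n\times n$ matrix $B_n\in\mathrm R[\infty]$ with entries in $\{-2,-1,\dots,5\}$ such that*

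$$\log_2\kappa(D)\ge2^{n-7}-6$$

*whenever $B_n$ is $D$-regular.*

*Proof.* Put $m=n-3$ and use variables $(\xi,y,s,v)$ with $v\in\mathbb R^m$. Setting $v_0=\xi$, define

$$Q(\xi,v)=\sum_{i=1}^m(2v_i-v_{i-1})^2-v_m^2 .$$

Let $B_n$ be the sum of the symmetric $n\times n$ matrix of $Q$ and

$$\begin{pmatrix}0&-1&4\\1&-1&2\\2&-1&1\end{pmatrix}\oplus0_m .$$

Its entries lie in the stated range.

Put $u_i=2v_i-v_{i-1}$ and $a_i=2^{i-m-1}$. Then

$$Q=\|u\|^2-(2^{-m}\xi+\langle a,u\rangle)^2,\qquad\|a\|^2=(1-4^{-m})/3<1 .$$

Hence $Q$ is strictly convex in $v$. Its minimum is attained at $u=2^{-m}\xi a/(1-\|a\|^2)$ and equals $-\xi^2/N^2$, where

$$N^2=(2\cdot4^m+1)/3 .$$

Note that $N\ge10\cdot2^{n-7}$.

Write the minimizer as $v=\xi v^*$. For $\xi=1$ the minimizing $u$ is nonnegative and has norm at most $1$. The recursion $2v_i=v_{i-1}+u_i$ gives $v^*\ge0$ and $2\|v^*\|\le\|v^*\|+2$, so $\|v^*\|\le2$. Completing the square, we find an invertible matrix $C$ with

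$$Q=-\xi^2/N^2+\|C(v-\xi v^*)\|^2 .$$

Define $T(\xi,y,s,v)=(\xi/N,\,y,\,s,\,C(v-\xi v^*))$ and $A=M_N\oplus I_m$. Then $B_n=T^\top AT$, so $T$ maps $\mathrm{SOL}(D,B_n)$ onto $\mathrm{SOL}(TD,A)$.

To see that $B_n\in\mathrm R[\infty]$, consider the domain given by $(\xi/N,y,s)\in E_N$ and $v\in[0,\sigma]^m$. Here $\sigma$ is so large that the box contains all the relevant points $\xi v^*$. At a solution, testing at $(\xi,y,s,\xi v^*)$ gives $v=\xi v^*$. Testing at the other points of this form gives $(\xi/N,y,s)\in\mathrm{SOL}(E_N,M_N)=\{0\}$. So the solution is $0$.

Finally, let $B_n$ be $D$-regular, with $r\mathbb B\cap\mathbb R^n_+\subseteq D$. Then $D$ contains $\frac r3(1,0,0,v^*)$, so $TD$ contains $\frac r{3N}e^1$. Apply Lemma 4.2 to $K=TD$ with $\rho=r/(24N)$. It yields a point of $D$ with $\xi>2^Lr/24$. Therefore $\log_2\kappa(D)\ge N/10-6$. $\square$

## 5. Matrices of degree one

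By Proposition 1.4, the truncation method can reach only $\mathrm R_0$-matrices of degree one. We show that it reaches all of them exactly when $n\le2$. The planar case is the usual picture of complementary cones [3].

**Proposition 5.1.** *If $n\le2$, every $\mathrm R_0$-matrix of degree one belongs to $\mathrm R[1]$.*

*Proof.* For $n=1$, degree one means $M>0$. Let $n=2$. As $z$ runs around the origin through $-e^1,-e^2,e^1,e^2,-e^1$, the vector $z^--Mz^+$ runs through

$$e^1,\quad e^2,\quad-Me^1,\quad-Me^2,\quad e^1 .$$

Since the degree is one, a continuous argument of this vector takes the successive values $0,\pi/2,\alpha,\beta,2\pi$. Consecutive values differ by less than $\pi$, because $M\in\mathrm R_0$. Thus $0<\alpha<3\pi/2$, $\pi<\beta<5\pi/2$ and

$$\max(\beta-2\pi,0)<\min(\alpha,\pi/2).$$

Choose $a>0$ with argument strictly between these two numbers. Its direction is not attained on the last three arcs. Hence $z^--Mz^+=\tau a$ with $\tau>0$ implies $z^+=0$. Together with $M\in\mathrm R_0$, this gives $M\in\mathrm R(a)$. $\square$

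**Theorem 5.2.** *For every $n\ge3$ there is a nonempty open set of $\mathrm R_0$-matrices $M$ of degree one, hence in $\mathrm Q_b$, such that $\bigcup_k\mathrm{SOL}(D_k,M+q)$ is unbounded for every exhaustion and every $q$.*

*Proof.* Let

$$B=\begin{pmatrix}1&-2&8\\2&-1&2\\4&-1&-1/5\end{pmatrix}.$$

All principal minors of $B$ are nonzero, so $B\in\mathrm R_0$. For $q=(1,1,1)$, inspection of the eight supports gives exactly the solutions

$$0,\qquad(0,0,5),\qquad(11/7,\,7,\,10/7).$$

They are strictly complementary, with corresponding minors $1$, $-1/5$ and $7/5$. Thus $\deg B=1$.

Put $Px=(x_1+x_4+\dots+x_n,\,x_2,\,x_3)$ and $\bar M=P^\top BP$. If $x\in\mathrm{SOL}(\bar M)$, then $Px\in\mathrm{SOL}(B)$, so $\bar M\in\mathrm R_0$. For $q=(1,1,1,2,\dots,2)$, each slack with index greater than $3$ exceeds the first slack by one. The solutions are therefore the three above, padded with zeros, and $\deg\bar M=1$.

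Let $\sigma(x)=\sum_{i\ne3}x_i$ and $C=\{x\ge0:2\sigma(x)\le x_3\}$. We have $\bar M_{33}<0$, and $(\bar Mx)_i>0$ for $i\ne3$ and $0\ne x\in C$. Moreover,

$$\langle By,y\rangle=y_1^2-y_2^2-y_3^2/5+12y_1y_3+y_2y_3 .$$

Taking $y=Px$ gives $\langle\bar Mx,x\rangle\ge\sigma(x)^2/5$ whenever $x\ge0$ and $x_3=2\sigma(x)$.

These strict sign conditions on $C\setminus\{0\}$, the $\mathrm R_0$ property and the degree all persist for $M$ near $\bar M$. Fix such an $M$ and any $q$, and put $F(x)=Mx+q$. For all large $\rho$ and all $x\in C$ with $x_3\ge\rho$, we have

$$F_3(\rho e^3)<0,\qquad F_i(x)>0\ \ (i\ne3),\qquad\langle F(x),x\rangle>0\ \text{ if }x_3=2\sigma(x).\tag{5.1}$$

Choose $k$ with $0,2\rho e^3\in D_k$. Let $x$ solve the variational inequality on $D_k\cap C\cap\{x_3\ge\rho\}$. If $x_3=\rho$, testing at $\rho e^3$ forces $x=\rho e^3$, and testing at $2\rho e^3$ then contradicts (5.1).

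Hence $x_3>\rho$, and $x\in\mathrm{SOL}(D_k\cap C,F)$. By Proposition 1.1(c) and (5.1), we have $x_3>2\sigma(x)$. Proposition 1.1(b) now gives $x\in\mathrm{SOL}(D_k,F)$. Since $\rho$ can be arbitrarily large, the union is unbounded. $\square$

**Remark 5.3.** (a) Our results measure what an a priori bound on the truncated problems can prove. Solvability for the matrices above also follows from degree theory.

(b) We have not obtained a finite test for membership of a matrix in $\mathrm R[\infty]$. Corollary 4.4(b) shows that, for $n\ge3$, testing the domains of a fixed semialgebraic family cannot provide one.
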